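# On the equilibrium storage capacity of the Hopfield model with weights on a torus

Claude

*Autonomous unpublished manuscript*

## Summary

We study the Hopfield model on the two-dimensional torus with independent unbiased patterns and deterministic weights proportional to $(R+\text{distance})^{-\varphi}$, where $\varphi>2$. For such summable weights the lower bound for perfect storage in [Upg19] is zero. We ask how many patterns the infinite network retrieves in equilibrium at low temperature if a sufficiently small, fixed fraction of errors is accepted.

The answer changes at $\varphi=3$. For $\varphi\le 3$ the capacity is of the order of the effective number of neighbours $W\asymp(1+R)^2$. For $\varphi>3$ it equals two, however large $R$ is. In the second case, for $3\le M\ll W$ patterns and inverse temperature at least $W/M$, we also describe the equilibrium. It is locally close to a single pattern or its negative, but every pattern occupies a fraction $1/M+o(1)$ of the plane, even if an infinitesimal field favours one of them.

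## 1. Introduction to the Hopfield model with summable weights

The Hopfield model [Hop82] with $N$ neurons keeps of order $N/\log N$ random patterns as exact fixed points [McE+87], and of order $N$ patterns up to a small fraction of errors [New88]. Motivated by the hierarchical model of [Agl+15], Upgang [Upg19] attaches a weight $w_{ij}$ to each pair of neurons. His lower bound for the capacity is $\min_i W_i/(c\log N)$, where
$$W_i=\Big(\sum_j w_{ij}\Big)^2\Big/\sum_j w_{ij}^2 .$$
On the two-dimensional torus with weights $\text{distance}^{-\varphi}$, the number $W_i$ stays bounded if $\varphi>2$, and the bound is zero (Theorem 4.3 there).

This zero reflects only that a very large network contains a few unstable neurons. It is therefore natural to ask whether $W_i$ still measures the capacity once rare errors are tolerated. We answer this for the spin glass version of the model.

### 1.1. The model as a spin glass

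For $\varphi>2$, $R\ge0$ and $i\in\mathbb Z^2\setminus\{0\}$ set
$$w(i)=c_R\,(R+|i|_1)^{-\varphi},\qquad \sum_{i\ne0}w(i)=1,\qquad W=\Big(\sum_{i\neq 0} w(i)^2\Big)^{-1}\asymp(1+R)^2 .$$
The weights of [Upg19] correspond to $R=0$. The parameter $R$ lets us make $W$ large without changing the decay. On a torus with $N$ sites we put $w_{ij}=w(i-j)$, using the graph distance.

The vectors $\xi_i=(\xi_i^1,\dots,\xi_i^M)$ are independent and uniform on $\{-1,1\}^M$. For a configuration $\sigma\in\{-1,1\}^N$ write $S_i=\sigma_i\xi_i\in\mathbb R^M$ and
$$H^\lambda(\sigma)=-\sum_{\{i,j\}}w_{ij}\,S_i\cdot S_j-\lambda\sum_i S_i^1,\qquad F^\lambda=\frac1\beta\log\sum_\sigma e^{-\beta H^\lambda(\sigma)} .$$
Gibbs averages are denoted by $\langle\cdot\rangle$. Since the weights are summable, the usual block argument shows that $p(\lambda)=\lim_N N^{-1}\mathbb E F^\lambda$ exists and does not depend on boundary conditions. It is convex, and
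$$m(\beta,M)=p'(0+)$$
is the overlap with $\xi^1$ that remains when the field is switched off. We define the capacity at error level $\delta$ by
$$M_\delta=\sup\Big\{M:\ \limsup_{\beta\to\infty}m(\beta,M)\ge1-\delta\Big\}.$$

**Theorem 1.1**
*Let $\varphi>2$. There is $\delta_0=\delta_0(\varphi)>0$ such that the following holds for all $0<\delta<\delta_0$ and all $R\ge0$.*

*(1) If $\varphi\le3$, then $cW\le M_\delta\le 2W$, where $c=c(\varphi,\delta)>0$.*

*(2) If $\varphi>3$, then $M_\delta=2$.*

The point is the uniformity in $R$. The two main steps are Theorems 3.1 and 4.1.

The following heuristic explains the result. In a square of side $L$, the energy of pattern $\mu$ is $-\sum_\nu\sum_{\{i,j\}}w_{ij}\xi_i^\mu\xi_i^\nu\xi_j^\mu\xi_j^\nu$. For $M=2$ both patterns have exactly the same energy. For $M\ge3$ the energies differ by a random amount of order $L$. A wall around the square costs $L^{4-\varphi}$, $L\log L$ or $L$, according to whether $\varphi<3$, $\varphi=3$ or $\varphi>3$. Thus the patterns act on each other like the random field of Imry and Ma [IM75].

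### 1.2. Earlier results

Bovier, Gayrard and Picco studied the Hopfield model with a large interaction range. They treated the limit of infinite range [BGP95] and showed that in one dimension the disorder governs the overlap profile [BGP97]. For nearest neighbour weights in the plane, Koyama [Koy01], following [NWS95], argued from energy comparisons and simulations that three patterns cannot be retrieved.

For the planar random field Ising model, Aizenman and Wehr [AW90] proved that there is no order for $\varphi>3$. Ding, Huang and Maia [DHM24] proved order for $2<\varphi\le3$, building on [FS82], [DZ24] and [ABM23].

Neither result transfers directly to our model. The theorem of [AW90] needs a random parameter conjugate to the order parameter, whereas our only randomness is the binary patterns. The proof in [DHM24] concerns ferromagnetic couplings, whereas ours have both signs and the number of phases grows with $W$. We borrow ideas from both works and say where.

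Throughout, $\alpha=M/W$ and $V=\{\pm e_1,\dots,\pm e_M\}\subset\mathbb R^M$. The constants $c,C$ depend only on $\varphi$ unless an index shows otherwise. The standard tools are stated in the Appendix.

## 2. Results about the overlaps on a finite set

For a set $B$ of $n$ sites, let $\Xi_B$ be the matrix with rows $\xi_i$, $i\in B$, and put
$$x_B=\frac1n\sum_{i\in B}S_i,\qquad y_B^v=\frac1n\sum_{i\in B}(v\cdot\xi_i)\,\xi_i\quad(v\in V).$$
So $y_B^v$ is the value of $x_B$ at the configuration $\sigma_i=v\cdot\xi_i$. Let $v(B)\in V$ maximize $v\cdot x_B$, with ties broken in a fixed order, and set $\varepsilon_B=1-v(B)\cdot x_B\in[0,1]$. Then $\varepsilon_B/2$ is the fraction of sites with $\sigma_i\ne v(B)\cdot\xi_i$.

**Lemma 2.1**
*There is $\Delta_B\ge0$, depending only on $\Xi_B$, with*
$$\mathbb P\big(n\Delta_B^2>C(M+t)\big)\le e^{-t}\quad(t\ge0),\tag{2.1}$$
*such that for all $\sigma$:*

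*(1) $\|\Xi_B\|\le\sqrt n\,(1+\Delta_B)$, and $|y_B^v-v|\le\Delta_B$ for all $v\in V$;*

*(2) $|x_B-y_B^{v(B)}|\le C\varepsilon_B^{3/4}+\Delta_B\sqrt{\varepsilon_B}$;*

*(3) $|x_B|^2\le1-c\,\varepsilon_B+\Delta_B^2$.*

*Proof.* We drop the index $B$. It suffices to find, for each statement, a random variable satisfying (2.1).

The norm bound is Theorem A.1(1). Next, suppose that each of the vectors $g_1,\dots,g_M\in\mathbb R^M$ has independent coordinates which are Rademacher sums of variance at most $s^2$. The exponential Chebyshev inequality and a union bound give
$$\mathbb P\big(\max_\mu|g_\mu|^2>Cs^2(M+t)\big)\le e^{-t}.\tag{2.2}$$
This applies to $y^{e_\mu}-e_\mu$ and proves (1).

For (2), write $x-y^{v(B)}=\frac2n\sum_{i\in I}S_i$, where $|I|=k=\varepsilon n/2$. Apply Hoeffding's inequality with a union bound over $k$, the set $I$, the signs, and a $\frac12$-net of the unit sphere with at most $5^M$ points. With probability at least $1-e^{-t}$, all such sums satisfy
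$$\Big|\sum_{i\in I}\pm\xi_i\Big|\le C\sqrt k\,\big(k\log(2en/k)+M+t\big)^{1/2}.$$
This implies (2).

For (3), first let $\varepsilon\le\varepsilon_0$, a small absolute constant. By (1) and (2),
$$|x|^2\le(1-\varepsilon)^2+(C\varepsilon^{3/4}+2\Delta)^2\le1-\varepsilon+8\Delta^2 .$$
For $\varepsilon>\varepsilon_0$ we use a stability estimate in the spirit of [FKN02]. For a unit vector $u$ and $Y=u\cdot\xi_i$, Cauchy–Schwarz and $\mathbb EY^6\le15$ give
$$2(1-\|u\|_\infty^2)\le\mathbb E(Y^2-1)^2\le C\,(2-2\,\mathbb E|Y|)^{1/2}.$$
Put
$$\Delta'=\sup_{|u|=1}\Big(\frac1n\sum_i|u\cdot\xi_i|-\mathbb E|Y|\Big)_+ .$$
Symmetrization and contraction give $\mathbb E\Delta'\le C\sqrt{M/n}$. Since $\Delta'$ is convex and $n^{-1/2}$-Lipschitz in $\Xi$, it satisfies (2.1) by Theorem A.1(2).

If $|x|>1-\varepsilon_0/2$, then $u=x/|x|$ has $\|u\|_\infty\le1-\varepsilon_0/2$, and so $|x|=u\cdot x\le1-c+\Delta'$. Hence in either case $|x|^2\le1-c+C\Delta'^2$. $\square$

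## 3. The Hopfield model with slowly decreasing weights

**Theorem 3.1**
*Let $2<\varphi\le3$ and $\delta>0$. There are $c_\delta,R_\delta,\beta_\delta>0$, depending on $\varphi$ and $\delta$, such that $m(\beta,M)\ge1-2\delta$ whenever $R\ge R_\delta$, $M\le c_\delta W$ and $\beta\ge\beta_\delta$.*

We may assume that $\delta$ is small. We then choose $\eta>0$ small in terms of $\delta$, then $\alpha_1\le\eta$ small in terms of $\eta$, and finally $R$ large.

### 3.1. Cells

Partition $\mathbb Z^2$ into square cells of side $\ell=\lfloor\eta R\rfloor$, indexed by $a\in\mathbb Z^2$. Each cell has $K=\ell^2\asymp\eta^2W$ sites, and we assume $M\le\alpha_1K$. Distances $\|a-b\|$, balls and neighbours of cells refer to the maximum norm.

We work at $\lambda=0$ in a box $\Lambda$ of cells, with the boundary condition $S_i=e_1$ outside. For an outside cell, $\Xi_a$ has rows $e_1$ and $\Delta_a=0$.

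Put $J_{ab}=Kc_R(R+\ell|a-b|_1)^{-\varphi}$, also for $a=b$. Then $J_*=\sum_bJ_{ab}\in[\frac12,2]$, and $J_{ab}\ge c_\eta\|a-b\|^{-3}$ for $a\ne b$. Moreover,
$$J_{ab}\le CJ_{a'b}\quad\text{if }\ \|a'-b\|\le3\|a-b\|+1.\tag{3.1}$$
Let $I_{ab}=\sum w_{ij}S_i\cdot S_j$, summed over $i\in a$, $j\in b$, $i\neq j$. Let $L_a=\|\Xi_a\|^2/K\in[1,M]$, so that $|x_a|^2\le L_a$.

**Lemma 3.2**
*For all cells $a,b$ we have $|I_{ab}-KJ_{ab}\,x_a\cdot x_b|\le C\eta KJ_{ab}(L_a+L_b)$.*

*Proof.* For $i\in a$ and $j\in b$, write $|i-j|_1=\ell|a-b|_1+k_{ij}$. The kernel $k$ is a sum of two kernels of the form $\pm(s-s')$ or $|s-s'|=s+s'-2\min(s,s')$, with $0\le s,s'<\ell$. Since $\min(s,s')$ is positive semidefinite, $k$ has norm at most $8\ell$ as a Schur multiplier.

This norm is submultiplicative. The binomial series therefore gives $w_{ij}=K^{-1}J_{ab}(1+k'_{ij})$, where $k'$ has Schur norm at most $C\eta$. The contribution of $k'$ is at most $C\eta J_{ab}\|\Xi_a\|\|\Xi_b\|$. For $a=b$, the omitted terms $i=j$ contribute $MJ_{aa}\le\eta KJ_{aa}$. $\square$

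A cell is *regular* if $\Delta_a\le\eta$. Put $\Gamma_a=2(1+\Delta_a^2)\mathbb 1_{\{\Delta_a>\eta\}}$. By Lemma 2.1, for small $\alpha_1$ and large $K$,
$$L_a\le1+3\eta+\Gamma_a,\qquad \mathbb E\,e^{c_\eta K\Gamma_a}\le2.\tag{3.2}$$
A regular cell is *pure with label $v\in V$* if $|x_a-v|\le\delta$. If a regular cell is not pure, Lemma 2.1 gives $\varepsilon_a\ge c\delta^{4/3}$, and hence
$$1-|x_a|^2\ge c\,\delta^{4/3}-\eta^2.\tag{3.3}$$

Let $X_0$ consist of the cells which are not pure, together with the pure cells which have a pure neighbour with another label. It is contained in $\Lambda^+$, the box $\Lambda$ enlarged by one layer.

### 3.2. Contours

We remove isolated parts of $X_0$ scale by scale, following the method of islands (see [DRS12], where it is traced to Gács). Let $r_k=K^{k^2}$. Join two cells of $X_k$ if their distance is at most $r_{k+1}/10$. The components of diameter at most $r_k$ are the *islands of rank $k$*, and $X_{k+1}$ is $X_k$ without these islands. The *hull* of an island is the ball of radius $r_k$ around a chosen cell $z$ of the island.

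Next we define labels $\zeta^{(k)}$ on the complement of $X_k$, such that neighbouring cells have the same label. For $k=0$ these are the labels of the pure cells. The ring of cells around a hull of rank $k$ is connected and misses $X_k$, so it carries a single label. We obtain $\zeta^{(k+1)}$ by giving this label to the whole hull.

If a hull leaves $\Lambda$, so does its ring. Hence all labels outside $\Lambda$ equal $e_1$. We extend $\zeta^{(k)}$ by $e_1$ on $X_k$. For large $k$, the set $X_k$ is empty and $\zeta^{(k)}\equiv e_1$.

If $|X_k|\,r_{k+1}^2\ge|\Lambda^+|$, we say that the *contour* $(X,\zeta)=(X_k,\zeta^{(k)})$ *occurs*. A contour is any pair which occurs for some $\xi,\sigma,k$. Its size is
$$\mathcal E=|X|+\mathcal I,\qquad \mathcal I=\sum_{\{a,b\}\cap X=\emptyset}J_{ab}\mathbb 1_{\{\zeta_a\ne\zeta_b\}} .$$

**Lemma 3.3**
*Let $n\ge1$ and $i\ge0$. There is a family of at most $\exp(Cn2^{-i}(i+1)^2\log K)$ sets, each with at most $4nr_i^2$ cells, such that for every contour with $|X|\le n$ the set $X$ lies in one of them. The number of contours with $|X|\le n$ is at most $e^{Cn\log K}$.*

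*Proof.* Let $k$ be minimal with $nr_{k+1}^2\ge|\Lambda^+|$. If $i>k$, the single set $\Lambda^+$ suffices. So let $i\le k$.

The set $X$ has survived at least $k$ rounds. Hence, for $j<k$, it is a union of components from round $j$ with diameter larger than $r_j$. Walking along such a component, we find for each $a\in X$ a companion $b\in X$ with $r_j/2<\|a-b\|\le r_{j+1}/5$.

Let $Y_j\subset X$ be a largest subset with mutual distances above $r_j/2$. Adding companions to $Y_{j+1}$ shows that $|Y_j|\ge2|Y_{j+1}|$. Thus $|Y_j|\le n2^{-j}$ for $j\le k$.

By maximality, $X$ lies within distance $r_j/2$ of $Y_j$. So $Y_j$ is a subset of a set with at most $4nr_{j+1}^2$ cells, which is determined by $Y_{j+1}$ for $j<k$ and equals $\Lambda^+$ for $j=k$. A set with at most $tA$ elements, $A\ge 1$, has at most $(eA)^t$ subsets of size at most $t$. Choosing $Y_k,\dots,Y_i$ in turn proves the first statement.

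For the second, note that $Y_0=X$. The complement of $X$ has at most $8|X|$ components, and $\zeta$ is constant on each of them. $\square$

### 3.3. The energy of a contour

As in Ding and Zhuang [DZ24], we transform the disorder together with the spins. Suppose that $(X,\zeta)$ occurs at step $k$.

- In a cell $a\in\Lambda\setminus X$ with $\zeta_a=\pm e_\mu$, exchange the patterns $1$ and $\mu$ and multiply the spins by $\pm1$.
- In a cell of $X\cap\Lambda$, keep the patterns and set $\sigma_i=\xi_i^1$.

Denote the new patterns by $\theta_\zeta\xi$ and all new quantities by a prime. Off $X$, the vectors $S_i$ are moved by an orthogonal map which depends only on $\zeta_a$ and sends $\zeta_a$ to $e_1$. The numbers $L_a$ do not change.

**Lemma 3.4**
*There is $\kappa=\kappa(\varphi,\delta)>0$ such that $H-H'\ge\kappa K\mathcal E$ whenever $\sum_{a\in X}\Gamma_a\le\eta|X|$.*

*Proof.* Let $D$ be the union of the hulls of rank below $k$. Cells outside $X\cup D$ are pure with label $\zeta_a$.

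Consider an island of rank $j<k$ with centre $z$. The ball of radius $r_{j+1}/10$ around $z$ misses $X$, so $\zeta$ is constant on it. For $b$ outside this ball, (3.1) shows that the sum of $J_{ab}$ over the hull is at most $C(r_j/r_{j+1})^2$ times the sum over the ball of radius $r_{j+1}/20$. The latter balls are disjoint for fixed $j$. Summing over all islands gives
$$\sum_{a\in D}J_{ab}\le \frac C{K^2}\quad(b\in X),\qquad \sum_{a\in D}\ \sum_{b\notin X}J_{ab}\mathbb 1_{\{\zeta_a\ne\zeta_b\}}\le \frac{C\,\mathcal I}{K^2}.\tag{3.4}$$
We now split $H-H'=\frac12\sum_{a,b}(I'_{ab}-I_{ab})$ into two parts.

*Pairs outside $X$.* Pairs with $\zeta_a=\zeta_b$ contribute nothing. If $\zeta_a\ne\zeta_b$ and $a,b\notin D$, then $x_a\cdot x_b\le3\delta$ and $x_a'\cdot x_b'\ge1-3\delta$. Lemma 3.2 gives $I'_{ab}-I_{ab}\ge KJ_{ab}/2$ for these pairs. In every case $|I'_{ab}-I_{ab}|\le CMKJ_{ab}$. By (3.4) and $M\le K$, this part is at least $K\mathcal I/4$.

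*Pairs meeting $X$.* By Lemma 3.2, (3.2) and (3.4), replacing $I_{ab}$ and $I'_{ab}$ by their approximations costs at most $C\eta K|X|$. By polarization, what remains is $K$ times
$$\frac{J_*}2\sum_{a\in X}\big(|x_a'|^2-|x_a|^2\big)+\frac14\sum_{(a,b)\text{ meeting }X}J_{ab}\big(|x_a-x_b|^2-|x_a'-x_b'|^2\big).\tag{3.5}$$
For $a\in X$, the first coordinate of $x_a'$ is $1$. Hence $|x'_a|\ge1$ and $|x_a'-e_1|^2\le3\eta+\Gamma_a$. Outside $X\cup D$ we have $|x_b'-e_1|^2\le\delta^2$, and on $D$ this quantity is at most $4M$. So the terms $|x_a'-x_b'|^2$ cost at most $C(\delta^2+\eta)|X|$ in total.

Put $u_a=\sum_bJ_{ab}|x_a-x_b|^2$. Always $1-|x_a|^2\ge-3\eta-\Gamma_a$, and the cells of $X$ are of three kinds.

- At most $\eta|X|$ of them are not regular.
- The regular cells which are not pure satisfy (3.3).
- Every other cell $a$ has a pure neighbour $a'\in X$ with another label. By (3.1),
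$$u_a+u_{a'}\ge\tfrac12|x_a-x_{a'}|^2\sum_b\min(J_{ab},J_{a'b})\ge c .$$

Each cell is used in at most nine such pairs. Thus (3.5) is at least $(c\delta^{4/3}-C\delta^2-C\eta)|X|$. Our choice of $\delta$ and $\eta$ completes the proof. $\square$

### 3.4. The fluctuations caused by the patterns

It remains to compare $F(\theta_\zeta\xi)$ with $F(\xi)$. We first treat a Gaussian analogue. Let $g_{a,v}$, for $v\in V\setminus\{e_1\}$, be independent standard normal variables, and set
$$G(\zeta)=\sum_{a:\,\zeta_a\ne e_1}g_{a,\zeta_a}.$$
Write $d(\zeta,\zeta')$ for the number of cells at which two label fields differ.

At $\varphi=3$ a direct chaining argument loses logarithms. We recover them from the monotonicity of a discrete version of the total variation functional of [CE05].

**Lemma 3.5**
*For $n\ge1$ we have $\mathbb E\max G(\zeta)\le C_\eta\, n\log K$, where the maximum runs over $\zeta\equiv e_1$ and all contours with $\mathcal E\le n$. These contours satisfy $d(\zeta,e_1)^{1/2}\le C_\eta\, n/\log(2n)$.*

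*Proof.* The *wall* of a label field is the set of cell edges which separate different labels. Let $\operatorname{Per}$ denote its length. For $j\ge1$ define
$$P_j=\min_{\zeta'}\big(\operatorname{Per}(\zeta')+2^{-j}d(\zeta,\zeta')\big),$$
and let $\zeta^j$ be a minimizer. The sequence $P_j$ is nonincreasing. A *square of level $j$* is a dyadic square of $4^j$ cells. Let $\operatorname{imp}_Q(\zeta)$ be the number of cells in $Q$ which do not carry the most frequent label of $Q$.

*Step 1: properties of $P_j$.* Test $P_j$ with the field which gives each square of level $j$ its most frequent label. A square $Q$ contains at least $4^j\operatorname{imp}_Q(\zeta)$ ordered pairs with different labels. If two adjacent squares receive different labels, no label fills more than $3/4$ of their union, which therefore contains at least $16^j$ such pairs. Hence
$$P_j\le C\,8^{-j}\,\#\{(a,b):\|a-b\|\le2^{j+1},\ \zeta_a\ne\zeta_b\}.$$
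Since $J_{ab}\ge c_\eta\|a-b\|^{-3}$, it follows that
$$\sum_jP_j\le C_\eta\,\mathcal E.\tag{3.6}$$
With $A=d(\zeta,e_1)$, the isoperimetric inequality gives $P_j\ge c\min(\sqrt A,\,2^{-j}A)$. Together with (3.6), this proves the second statement.

Testing $P_{j+1}$ with $\zeta^j$ yields
$$2^{-j}d(\zeta,\zeta^j)\le2(P_j-P_{j+1}).\tag{3.7}$$

Now let $\omega$ be a connected component of the wall of $\zeta^j$, with length $|\omega|$. The cells touching $\omega$ from outside carry a single label, because an edge which meets $\omega$ without belonging to it is not a wall edge. Giving this label to everything enclosed by $\omega$ changes at most $|\omega|^2$ cells and creates no new wall. We do this for the outermost components of length at most $2^{j+i}$ and test $P_{j+i+1}$ with the result. This gives
$$\sum_{|\omega|\le2^{j+i}}|\omega|\le2(P_j-P_{j+i+1})\qquad(i\ge0).\tag{3.8}$$
Summation by parts shows that
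$$\sum_j j\,(P_j-P_{j+i+1})\le(i+1)\sum_jP_j.\tag{3.9}$$

*Step 2: Haar expansion.* Expand the indicator functions of the sets $\{\zeta=v\}$ in the Haar basis of $\ell^2(\mathbb Z^2)$. Let $\gamma_Q$ be the largest modulus of a coefficient of one of the fields $g_{\cdot,v}$ along one of the three Haar functions of $Q$. The $\gamma_Q$ are independent, $\mathbb Ee^{\gamma_Q^2/4}\le9K$, and
$$G(\zeta)\le2\sum_{j\ge1}\ \sum_{Q\text{ of level }j}\gamma_Q\,2^{-j}\operatorname{imp}_Q(\zeta).\tag{3.10}$$

Call a square $Q$ of level $j$ *good* if every connected set of $s\le j^2$ squares of level $j$ which contains $Q$ satisfies $\sum\gamma_{Q'}\le\tau j\sqrt s$. Otherwise call it *bad*. A violating set has $\sum\gamma_{Q'}^2>\tau^2j^2$, so
$$\mathbb P(Q\text{ is bad})\le(CK)^{j^2}e^{-\tau^2j^2/4}\le K^{-20j^2},$$
provided that $\tau$ is a large constant times $\sqrt{\log K}$.

*Step 3: bad squares.* Put $Y_Q=\gamma_Q\mathbb 1_{\{Q\text{ bad}\}}$. By Cauchy–Schwarz, $\mathbb Ee^{Y_Q}\le1+CK^{-9j^2}$. The squares of level $j$ split into $4j^4$ classes, within each of which the $Y_Q$ are independent.

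Only squares meeting $X$ contribute to (3.10). Apply Lemma 3.3 with $i=2j$, and bound the expected maximum over its family of sets by exponential moments. The expected maximal contribution of the bad squares is then at most
$$C\sum_j2^j\,j^4\Big(n\,4^{-j}j^2\log K+nK^{8j^2}K^{-9j^2}\Big)\le Cn\log K.$$

*Step 4: good squares.* We have $\operatorname{imp}_Q(\zeta)\le\operatorname{imp}_Q(\zeta^j)+\#\{a\in Q:\zeta_a\ne\zeta^j_a\}$. On good squares $\gamma_Q\le\tau j$. By (3.7) and (3.9), the second term contributes at most $C\tau\sum_jP_j$.

For the first term, join each pair of cells of $Q$ by a horizontal and a vertical segment. Every edge is crossed by at most $C8^j$ of these paths, so
$$2^{-j}\operatorname{imp}_Q(\zeta^j)\le C\sum_\omega\min(|\omega\cap Q|,2^j).$$
A component with $|\omega|\le2^j$ therefore contributes at most $C\tau j|\omega|$.

A component with $s=|\omega|/2^j>1$ touches a connected set of at most $Cs$ squares. Cover this set by a walk of length at most $Cs$, and cut the walk into pieces of at most $j^2$ squares. Each piece which contains a good square obeys the bound in the definition of goodness. So the sum of $\gamma_Q$ over the good squares touched by $\omega$ is at most $C\tau(s+j\sqrt s)$.

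In both cases $\omega$ contributes at most $C\tau|\omega|(1+j2^{-i/2})$, where $i\ge0$ is minimal with $|\omega|\le2^{j+i}$. By (3.8) and (3.9), the total is at most
$$C\tau\sum_j\Big(P_j+\sum_{i\ge0}2^{-i/2}\,j\,(P_j-P_{j+i+1})\Big)\le C\tau\sum_jP_j .$$
The claim follows from (3.6). $\square$

### 3.5. Proof of the lower bound

*Proof of Theorem 3.1.* The patterns $\theta_\zeta\xi$ arise from $\theta_{\zeta'}\xi$ by permuting at most $3K\,d(\zeta,\zeta')$ entries. Conditionally on the other entries, the two free energies have the same mean. Changing one entry changes $F$ by at most $2$. By Theorem A.1(3),
$$\mathbb P\big(|F(\theta_\zeta\xi)-F(\theta_{\zeta'}\xi)|>u\big)\le4\exp\big(-cu^2/(K\,d(\zeta,\zeta'))\big).$$

We apply Theorem A.2 to the vectors $(\mathbb 1_{\{\zeta_a=v\}})_{a,\,v\ne e_1}$ and use Lemma 3.5. For large $K$, with probability at least $1-2\exp(-c_\eta K\log^2(2n))$, all contours with $\mathcal E\le n$ satisfy $F(\theta_\zeta\xi)-F(\xi)\le\kappa Kn/4$. We sum over $n=1,2,4,\dots$ and treat the variables $\Gamma_a$ by (3.2), Lemma 3.3 and a union bound. With probability tending to one as $K\to\infty$, uniformly in $\Lambda$, every contour then satisfies
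$$F(\theta_\zeta\xi)-F(\xi)\le\tfrac12\kappa K\mathcal E,\qquad\sum_{a\in X}\Gamma_a\le\eta|X|.$$

For a fixed contour, the map $\sigma\mapsto\sigma'$ is at most $2^{K|X|}$-to-one. By Lemma 3.4, on the above event and for $\beta\ge4/\kappa$, the Gibbs probability that this contour occurs is at most
$$2^{K|X|}e^{-\beta\kappa K\mathcal E/2}\le e^{-K|X|}.$$
By Lemma 3.3, the sum of these probabilities over all contours tends to zero as $K\to\infty$.

If no contour occurs, the hulls cover at most $\sum_k|X_k|(3r_k)^2\le C|\Lambda^+|/K^2$ cells. All other cells are pure with label $e_1$. Thus the expected overlap with $\xi^1$ is at least $1-2\delta$ for large $K$. This overlap is the derivative at $\lambda=0$ of the convex finite-volume free energy per site. Letting $\Lambda\uparrow\mathbb Z^2$ gives $p'(0+)\ge1-2\delta$. $\square$

## 4. The Hopfield model with fast decreasing weights

An *equilibrium law* is a weak limit of the joint laws of $(\xi,\sigma)$ on tori with $N\to\infty$ and $\lambda\to0$. It is translation invariant. By convexity of $p$, one such law has $\mathbb ES_0^1=m(\beta,M)$. The local overlaps at the origin form the vector
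$$h=\sum_{j\ne0}w(j)S_j\in\mathbb R^M .$$

**Theorem 4.1**
*Let $\varphi>3$. There are $\alpha_0,C>0$, depending only on $\varphi$, with the following property. If $M\ge3$, $\alpha=M/W\le\alpha_0$ and $\beta\ge1/\alpha$, then every equilibrium law satisfies*
$$\mathbb E\min_{v\in V}|h-v|\le C\sqrt\alpha,\qquad\Big|\,\mathbb E|h^\mu|-\frac1M\Big|\le C\alpha^{1/4}\quad(\mu=1,\dots,M).$$
*In particular, $m(\beta,M)\le1/M+C\alpha^{1/4}$.*

We work under these assumptions, which force $R$ to be large. We fix an equilibrium law and a sequence $(N,\lambda)$ which produces it.

### 4.1. The response to local changes of the patterns

The first lemma is the fluctuation argument of [AW90], in a form which allows discrete disorder.

**Lemma 4.2**
*Let $T$ be a function of finitely many $\xi_i$ which changes sign when the patterns $1$ and $2$ are exchanged. Then $\mathbb E[TF^\lambda]\to0$.*

*Proof.* The exchange leaves $F^0$ unchanged, so $\mathbb E[TF^0]=0$. For a square $Q$ of side $L$, put
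$$G_Q=\mathbb E[F^\lambda-F^0\mid\xi_Q]-\mathbb E[F^\lambda-F^0].$$
Delete the interactions between $Q$ and its complement, and the field inside $Q$. The difference of the two free energies then no longer depends on $\xi_Q$. Since $\varphi>3$, we have $\sum_i|i|_1w(i)<\infty$. Hence $|G_Q|\le C_{M,R}L+2|\lambda|L^2$.

Pass to any subsequence along which all $G_Q$ converge. The limits are centred, translation covariant, consistent under conditional expectations, and bounded by $C_{M,R}L$. Put $s_L^2=L^{-2}\mathbb EG_Q^2$.

Tile $Q$ by squares $Q_i$ of side $l$. The variables $G_{Q_i}$ are i.i.d., and their sum is an orthogonal projection of $G_Q$. So $s_L^2$ increases along powers of two to a finite limit $s^2$, and $L^{-1}(G_Q-\sum_i G_{Q_i})$ has variance at most $s^2-s_l^2$. By the central limit theorem, letting first $L$ and then $l$ tend to infinity, $G_Q/L$ converges in law to $\mathcal N(0,s^2)$.

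Since $G_Q/L$ is bounded, $s=0$. Thus all limits $G_Q$ vanish. As $\mathbb ET=0$, the claim follows. $\square$

### 4.2. The local structure of an equilibrium law

For $v\in V$, let $h_v=\sum_{j\neq0} w(j)(v\cdot\xi_j)\xi_j$. This is the value of $h$ at the configuration $\sigma_j=v\cdot\xi_j$.

**Lemma 4.3**
*We have $\mathbb E\,S_0\cdot h\le1+C\alpha$. Moreover, there are random labels $v_i\in V$, jointly translation invariant with $(\xi,\sigma)$, such that*
$$\mathbb E|h-h_{v_0}|\le C\alpha^{3/4},\qquad\mathbb P(v_0\ne v_i)\le C\alpha\,(1+|i|_1/R).$$

*Proof.* We write the weights as a mixture of mean field weights on rectangles. Cut each gap between neighbouring rows or columns independently with probability $1-q$, where $q=e^{-t}$. Two sites then lie in the same rectangle with probability $e^{-t|i-j|_1}$. Integrating against $c_R\Gamma(\varphi)^{-1}t^{\varphi-1}e^{-Rt}\,dt$ gives translation invariant numbers $\pi(B)\ge0$ with
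$$\sum_{B\ni i,j}\pi(B)=w(i-j)\quad(i\neq j),\qquad\sum_{B\ni0}\pi(B)=w_0:=c_RR^{-\varphi}\le C/W .$$
Let $B$ and $B'$ be independent rectangles containing $0$, with law $\pi(B)|B|/(1+w_0)$, independent of $(\xi,\sigma)$. Then
$$h=(1+w_0)\,\mathbb E_B\,x_B-w_0S_0,\tag{4.1}$$
and the same identity relates $h_v$ to $y_B^v$.

Given the mixing parameter $t$, the two sides of $B$ are independent intervals $[-l,r]$ with probabilities $(1+l+r)q^{l+r}(1-q)^3/(1+q)$. These probabilities are at most $t^2$, and their marginals are at most $2t$. The density of $t$ is comparable to a multiple of $t^{\varphi-1}e^{-Rt}(1+t^{-2})$, so $\mathbb Et^2\le C/R^2$.

Consequently, given $t$ and $t'$, a side of $B\cap B'$ has length $n$ with probability at most $Cn(t+t')^2$. Its inverse length has mean at most $C(t+t')$. Thus $\mathbb E|B\cap B'|^{-1}\le C/W$, and (2.1) gives
$$\mathbb E\Delta_B^2+\mathbb E\Delta_{B\cap B'}^2\le C\alpha .$$

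By translation invariance, we may replace the origin in expectations by a uniformly chosen site of $B$, or of $B\cap B'$. In particular,
$$\mathbb E\,S_0\cdot h=(1+w_0)\,\mathbb E|x_B|^2-w_0M .$$
Lemma 2.1(3) now gives the first statement.

On the other hand, $\langle-H^\lambda\rangle\ge-H^\lambda(\xi^1)-N\beta^{-1}\log2$. Taking expectations and limits shows that $\mathbb E\,S_0\cdot h\ge1-2\alpha$. Using Lemma 2.1(3) again, we obtain $\mathbb E\,\varepsilon_B\le C\alpha$. Hence $\sigma_0=v(B)\cdot\xi_0$ except with probability $C\alpha$, and likewise for $B'$.

If $v(B)\ne v(B')$ and $\Delta_{B\cap B'}\le\frac12$, then Lemma 2.1(1) shows that $v(B)\cdot\xi_i\ne v(B')\cdot\xi_i$ on at least a quarter of $B\cap B'$. Therefore
$$\mathbb P\big(v(B)\ne v(B')\big)\le C\alpha.\tag{4.2}$$

Put $v_0=v(B')$, and define $v_i$ in the same way from independent rectangles around $i$. If $v(B)=v_0$, we bound $|x_B-y_B^{v_0}|$ by Lemma 2.1(2). Otherwise we bound it by $2(1+\Delta_B)$. Its mean is thus at most $C\alpha^{3/4}$, and (4.1) gives $\mathbb E|h-h_{v_0}|\le C\alpha^{3/4}$.

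Finally, let $|i|_1\le R$. Then $\mathbb P(i\in B)\ge\mathbb Ee^{-tR}\ge c$. The law of $B$ conditioned on $i\in B$ therefore has a bounded density with respect to the laws of the rectangles around $0$ and around $i$. Applying (4.2) twice gives $\mathbb P(v_0\ne v_i)\le C\alpha$. For general $i$ we proceed in steps of length at most $R$. $\square$

### 4.3. Proof of the equidistribution

*Proof of Theorem 4.1.* Let $g_\mu=h_{e_\mu}-e_\mu$. Its coordinates are $g_{\mu\nu}=\sum_jw(j)\xi_j^\mu\xi_j^\nu$ for $\nu\ne\mu$, and $g_{\mu\mu}=0$. By (2.2), $\mathbb E\max_\mu|g_\mu|^2\le C\alpha$. With Lemma 4.3 this gives $\mathbb E|h-v_0|\le C\sqrt\alpha$, which is the first statement.

Let $\mu_i$ be the index with $v_i=\pm e_{\mu_i}$, and put $q_\mu=\mathbb P(\mu_0=\mu)$. It remains to prove that
$$|q_1-q_2|\le C\alpha^{1/4}.\tag{4.3}$$
Indeed, the argument applies to any pair of patterns, and the $q_\mu$ sum to one.

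*Step 1: resampling one site.* On the torus, replace $\xi_0$ by an independent copy $\xi'$, and call the new free energy $F'$. The map which replaces $\sigma_0$ by the sign of $\xi'\cdot h$ is at most two-to-one. By Jensen's inequality,
$$D:=F'-F^\lambda-\big\langle|\xi'\cdot h|-S_0\cdot h\big\rangle+\beta^{-1}\log2+2|\lambda|\ \ge\ 0 .$$
We have $\mathbb EF'=\mathbb EF^\lambda$. Under the equilibrium law,
$$\mathbb E|\xi'\cdot h|\ge\mathbb E\,v_0\cdot h\ge1-C\alpha^{3/4}.$$
Together with Lemma 4.3, this shows that $\lim\mathbb ED\le C\alpha^{3/4}$.

Let $T$ be a function of $\xi'$ and finitely many $\xi_j$, $j\ne0$, with $|T|\le1$. Suppose that $T$ has mean zero in $\xi'$ and changes sign when the patterns $1$ and $2$ are exchanged. Then $\mathbb E[TF^\lambda]=\mathbb E[T\langle S_0\cdot h\rangle]=0$, and $\mathbb E[TF']\to0$ by Lemma 4.2. Since $|\mathbb E[TD]|\le\mathbb ED$, the equilibrium law satisfies
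$$\big|\mathbb E\big[T\,|\xi'\cdot h|\big]\big|\le C\alpha^{3/4}.\tag{4.4}$$

*Step 2: the choice of $T$.* Put $\rho=\alpha^{-1/8}$. Define $\tilde g_\mu$ like $g_\mu$, but with the sum restricted to $|j|_1\le\rho R$. By (2.2), $\mathbb E\max_\mu|g_\mu-\tilde g_\mu|^2\le C\alpha\rho^{-4}$. Set
$$Z_\mu=\xi'^\mu\,(\xi'\cdot\tilde g_\mu),\qquad T=\operatorname{sgn}(Z_1-Z_2),\qquad\operatorname{sgn}0=0 .$$
Here
$$Z_1-Z_2=\sum_{\nu\ge3}\xi'^\nu\big(\xi'^1\tilde g_{1\nu}-\xi'^2\tilde g_{2\nu}\big),$$
so $T$ has the properties required in Step 1. The second moment of $Z_1-Z_2$ is at least $c(M-2)/W\ge c\alpha$. This is the only place where $M\ge3$ is essential. By Theorem A.1(5), $\mathbb E|Z_1-Z_2|\ge c\sqrt\alpha$.

In (4.4) we may replace $h$ by $h_{v_0}$. For $v=\pm e_\mu$ we have $|\xi'\cdot h_v|=|1+z|$ with $z=\xi'^\mu(\xi'\cdot g_\mu)$, and $\big||1+z|-1-z\big|\le z^2$. Since $\xi'$ is independent of $\xi$ and $v_0$, it follows that
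$$|\mathbb E\,\psi_{\mu_0}|\le C\alpha^{3/4},\qquad\text{where }\ \psi_\mu=\mathbb E_{\xi'}[TZ_\mu].\tag{4.5}$$
By antisymmetry,
$$\mathbb E\psi_1=-\mathbb E\psi_2=\tfrac12\mathbb E|Z_1-Z_2|\ge c\sqrt\alpha,\qquad \mathbb E\psi_\mu=0\quad(\mu\ge3).$$

*Step 3: decoupling the label from the patterns.* Write $\psi_\mu=\sum_{\nu\ne\mu}\mathbb E_{\xi'}[T\xi'^\mu\xi'^\nu]\,\tilde g_{\mu\nu}$. By Cauchy–Schwarz and Bessel's inequality, the vector $\psi=(\psi_\mu)$ satisfies $|\psi|^2\le2\max_\mu|\tilde g_\mu|^2$. Hence $\mathbb E|\psi|^2\le C\alpha$.

Let $\psi(i)$ be the translate of $\psi$ to the site $i$. Let $\bar\psi$ be the average of $\psi(i)$ over a grid at the origin with $\lceil\rho^2\rceil^2$ points and spacing $\lceil3\rho R\rceil$. These translates are independent, so
$$\mathbb E|\bar\psi-\mathbb E\psi|\le C\sqrt\alpha\,\rho^{-2}.$$
By Lemma 4.3, $\mathbb P(\mu_i\ne\mu_0)\le C\alpha\rho^3$ on this grid. Translation invariance and Cauchy–Schwarz now give
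$$\mathbb E\,\psi_{\mu_0}=\mathbb E\,\bar\psi_{\mu_0}+O(\alpha\rho^{3/2})=(q_1-q_2)\,\mathbb E\psi_1+O(\alpha^{3/4}).$$
Comparison with (4.5) proves (4.3). The last statement of the theorem follows from $\mathbb ES_0^1=\mathbb Eh^1$. $\square$

## 5. Very few and very many patterns

Two simpler regimes remain. In both, $\varphi>2$ and $R\ge0$ are arbitrary.

**Lemma 5.1**
*If $M\le2$, then $m(\beta,M)\to1$ as $\beta\to\infty$.*

*Proof.* We treat $M=2$, the case $M=1$ being simpler. In the variables $\sigma_i\xi_i^1$ the model is a ferromagnet with couplings $w_{ij}(1+\chi_i\chi_j)$, where $\chi_i=\xi_i^1\xi_i^2$. By the random cluster representation and its comparison with independent percolation [Gri06, Chapters 1 and 3], $m$ is at least the probability that $0$ lies in an infinite cluster. Here edges with $\chi_i=\chi_j$ are open independently with probability $\tanh(2\beta w_{ij})$.

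Tile the plane by squares of side $l$. In each square choose a site with $\chi_i=\chi_0$ if there is one, and choose $0$ in its own square. Such a site exists with probability at least $1-2^{-l^2}$. The chosen sites of adjacent squares are joined with probability tending to one as $\beta\to\infty$. Letting first $\beta$ and then $l$ tend to infinity, the Peierls bound for percolation proves the claim. $\square$

The next lemma is an equilibrium counterpart of Loukianova's bound on the retrieval error [Lou97].

**Lemma 5.2**
*For every $\alpha_0>0$ there is $\delta_1=\delta_1(\varphi,\alpha_0)>0$ such that $\limsup_{\beta\to\infty}m(\beta,M)\le1-\delta_1$ whenever $M\ge3$ and $\alpha\ge\alpha_0$.*

*Proof.* Here the constants may depend on $\alpha_0$. Put $A=\mathbb E|\xi_0\cdot h_{e_1}|=\mathbb E|1+Z|$, where $Z$ is a Rademacher sum of variance $(M-1)/W$ with coefficients at most $C/W$.

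We claim that $A\ge1+c$. For large $R$ this follows from the Berry–Esseen theorem. For bounded $R$, note that $A$ increases with $M$ and is continuous in $R$, and that $\mathbb P(Z<-1)>0$ for $M=3$. Khintchine's inequality also gives $A\ge c\sqrt\alpha$. Hence $(A-1)^2/A\ge c\sqrt\alpha$.

Mark each site independently with probability $s=(A-1)/(2A)$. Set $\sigma_i=\xi_i^1$ at the unmarked sites, and align each marked spin with the potential it receives from the unmarked ones. By Jensen's inequality, this potential has mean modulus at least $(1-s)A-o(1)$. Given the marks and the unmarked patterns, the marked vectors $S_i$ are independent, and their means have norm at most $1$. Therefore
$$\frac1N\,\mathbb E\max_\sigma(-H^0)\ge\frac{(1-s)^2}2+s(1-s)A-\frac{s^2}2-o(1)\ge\frac12+c\sqrt\alpha-o(1).$$

At most $e^{\kappa_1N}$ configurations have overlap at least $1-\delta_1$ with $\xi^1$, where $\kappa_1\to0$ as $\delta_1\to0$. The first pattern contributes at most $N/2$ to $-H^0$. For fixed $\sigma$, Theorem A.1(4) shows that the contribution $Y$ of the other patterns satisfies $\log\mathbb Ee^{tY}\le Ct^2\alpha N$ for $|t|\le c$. We condition on $\xi^1$ and take $t=\sqrt{\kappa_1/\alpha}$. The expected maximum of $-H^0/N$ over these configurations is then at most $\frac12+C\sqrt{\kappa_1\alpha}$.

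For small $\delta_1$, the two expected maxima differ by a positive multiple of $N$. Both maxima concentrate by Theorem A.1(3). So for large $\beta$ and small $\lambda$, the Gibbs probability of an overlap of at least $1-\delta_1$ tends to zero. $\square$

*Proof of Theorem 1.1.* Lemma 5.1 gives $M_\delta\ge2$. Lemma 5.2 with $\alpha_0=1$ gives $M_\delta\le\max(2,W)\le2W$ for small $\delta$.

For $\varphi\le3$ and large $R$, Theorem 3.1 gives $M_\delta\ge cW$. For bounded $R$ this already follows from $M_\delta\ge2$.

For $\varphi>3$, choose $\alpha_0$ so small that Theorem 4.1 gives $m\le\frac12$ for $M\ge3$, $\alpha\le\alpha_0$ and large $\beta$. Lemma 5.2 covers $\alpha\ge\alpha_0$. Thus $M_\delta=2$ for all $\delta<\min(\frac12,\delta_1)$. $\square$

## 6. Conclusions about the Hopfield model with summable weights

The number $W$ from [Upg19] determines the order of the equilibrium capacity on the torus for $2<\varphi\le3$, with no logarithmic loss. For $\varphi>3$ it says nothing about this capacity. Two networks with the same large $W$, and with exponents $3$ and $3.01$, retrieve of order $W$ patterns and two patterns, respectively. At small load the second network still finds a stored pattern almost everywhere, but an infinitesimal field cannot decide which one.

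Our results concern Gibbs measures, and they do not exclude long-lived states of the dynamics near a pattern. For $\varphi>3$ and $M\ge3$ we have bounded the overlap, but we have not shown that it vanishes. That would require control of the signs with which the patterns appear in different parts of the plane.

## A. Appendix

**Theorem A.1** (see [Ver18] for (1)–(3), [RV13] for (4), [ODo14] for (5))
*Let $\epsilon=(\epsilon_1,\dots,\epsilon_k)$ be independent Rademacher variables. The constants below are absolute.*

*(1) An $n\times M$ matrix of such variables has norm at most $\sqrt n+C(\sqrt M+u)$ with probability at least $1-2e^{-u^2}$.*

*(2) If $f$ is convex and $1$-Lipschitz, then $\mathbb P(|f(\epsilon)-\mathbb Ef|>u)\le2e^{-cu^2}$.*

*(3) If changing one variable changes $f$ by at most $L$, then $\mathbb P(|f(\epsilon)-\mathbb Ef|>u)\le2e^{-2u^2/(kL^2)}$.*

*(4) If the matrix $A$ has zero diagonal, then $\log\mathbb Ee^{t\,\epsilon\cdot A\epsilon}\le Ct^2\|A\|_{\mathrm{HS}}^2$ for $|t|\le c/\|A\|$.*

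*(5) A polynomial $f$ of degree at most four satisfies $\mathbb E|f(\epsilon)|\ge c\,(\mathbb Ef(\epsilon)^2)^{1/2}$.*

**Theorem A.2** (Talagrand, see Theorems 8.5.5 and 8.6.1 in [Ver18])
*Let $\mathcal T\subset\mathbb R^k$ be finite with $0\in\mathcal T$. Let $(X_t)_{t\in\mathcal T}$ satisfy $X_0=0$ and*
$$\mathbb P(|X_s-X_t|>u)\le4\exp\big(-u^2/(A^2|s-t|^2)\big)$$
*for all $s\ne t$ and $u>0$. If $g$ is a standard normal vector, then with probability at least $1-2e^{-u^2}$,*
$$\max_t|X_t|\le CA\Big(\mathbb E\max_t g\cdot t+u\max_t|t|\Big).$$
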